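# ASYMPTOTICS OF THE LAPLACE APPROXIMATED LIKELIHOOD ESTIMATOR: A SHORT PROOF FOR ORDINAL LOGIT FACTOR MODELS

Claude

*Autonomous unpublished manuscript*

Huber, Scaillet and Victoria-Feser (2009) compare ordinal forecasts with market outcomes through a cumulative logit model with Gaussian factors, fitted by maximizing a Laplace approximation of the likelihood. We give a short proof of their asymptotic results. The observations are i.i.d., the number of ordinal variables is fixed and the parameter set is compact. If the expected approximated log-likelihood has a unique maximizer, the estimator converges to it almost surely. If that point is also interior with a nonsingular Hessian, the estimator is asymptotically normal with the sandwich covariance. The proof consists of a factorization of the category probabilities, a passage to the limit in an inequality, and an exact identity between the estimation error and the error in the cell frequencies. It needs no uniform law of large numbers, no dominating functions and no general theorem on $M$-estimators.

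*Key words and phrases.* Latent variable, cumulative logit, Laplace approximation, LAMLE, cell frequencies, sandwich covariance.

**1. Introduction.** An investor who receives graded forecasts for several markets may wish to know whether they are related to what the markets later do. Huber, Scaillet and Victoria-Feser (2009), hereafter HSV, answer this question by attaching one latent factor to the forecasts and another to the outcomes, and estimating the correlation between the two. The likelihood is an integral over the factors. HSV replace it by its Laplace approximation, which yields the Laplace approximated maximum likelihood estimator (LAMLE) of Huber, Ronchetti and Victoria-Feser (2004).

Their main theoretical result is contained in their Propositions 2 and 3. On a compact parameter set, the LAMLE converges to the maximizer of the expected approximated log-likelihood, which is understood to be unique. It is asymptotically normal when this point is interior and the Hessian there is nonsingular. Later work has treated adaptive quadrature [Bianconcini (2014)], Laplace approximations for network data [van Es, Cantoni and La Vecchia (2026)] and marginal likelihood with a growing number of variables [Cui and Xu (2026)]. We keep the setting of HSV, with i.i.d. observations of a fixed number of variables.

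The apparent difficulty lies in the criterion. It contains a latent score defined only implicitly, and the logarithm of a determinant evaluated at this score. Its derivatives in the parameters are therefore awkward to write down and to bound. We show that neither task is necessary. Each response pattern contributes a smooth function of the parameters, and there are finitely many patterns. The criterion is a linear combination of these fixed functions, weighted by the cell frequencies. The only limit theorems required are then the law of large numbers and the central limit theorem for the frequencies.

Section 2 recalls the model. Section 3 describes the earlier arguments, what we take from them and what we avoid. Section 4 states the results, and the Appendix gives complete proofs.

**2. The model.** Let $\mathbf Z=(Z^{(1)},\dots,Z^{(L)})'$ be a vector of ordinal variables, with $Z^{(l)}\in\{1,\dots,q_l\}$ and $q_l\ge2$. In HSV, $L=2p$, with $p$ forecasts and $p$ outcomes. Given a latent vector $\mathbf F\sim N(\mathbf 0,\mathbf R)$ in $\mathbb R^m$, the model takes the components to be independent, with

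$$
P[Z^{(l)}\le s\mid \mathbf F=f]=\Psi(\alpha_{l,s}+\beta_l'f),\qquad \Psi(x)=\frac{e^x}{1+e^x}.
$$

Here $\alpha_{l,0}=-\infty$ and $\alpha_{l,q_l}=+\infty$. We put $\Psi(-\infty)=0$ and $\Psi(+\infty)=1$. The derivative of $\Psi$ is $\psi=\Psi(1-\Psi)$, so that $\psi(\pm\infty)=0$.

The finite thresholds $\alpha_{l,s}$, the loadings $\beta_l$ and the symmetric matrix $\mathbf R$ are affine functions of a vector $\theta\in\mathbb R^d$ of free parameters. This covers the restrictions used by HSV: zero loadings, common thresholds and a unit diagonal for $\mathbf R$. Derivatives and interior points refer to these free coordinates. Let $\Omega$ be the open convex set of $\theta$ for which the thresholds of each variable are strictly increasing and $\mathbf R$ is positive definite.

For a response pattern $z=(z_1,\dots,z_L)$, write $a_l=\alpha_{l,z_l-1}$ and $b_l=\alpha_{l,z_l}$, and define

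$$
h_z(\theta,f)=\sum_{l=1}^L\log\{\Psi(b_l+\beta_l'f)-\Psi(a_l+\beta_l'f)\}-\tfrac12f'\mathbf R^{-1}f. \tag{1}
$$

The model probability of $z$ is $\det(2\pi\mathbf R)^{-1/2}\int e^{h_z(\theta,f)}\,df$. Let $\hat f_z(\theta)$ be the maximizer of $h_z(\theta,\cdot)$, which exists and is unique by Lemma 1 below, and let $\boldsymbol\Gamma_z=-\partial^2h_z/\partial f\,\partial f'$. The logarithm of the Laplace approximation to this probability is

$$
\ell_z(\theta)=h_z(\theta,\hat f_z(\theta))-\tfrac12\log\det\boldsymbol\Gamma_z(\theta,\hat f_z(\theta))-\tfrac12\log\det\mathbf R. \tag{2}
$$

This is the contribution of one observation to equation (10) of HSV, where the category probabilities are written in exponential family form.

**3. Relationship with other methods of proof.** The usual route is the general theory of extremum estimators [see, e.g., Newey and McFadden (1994), Theorems 2.1 and 3.1 and Lemma 2.4]. One dominates the criterion and applies a uniform law of large numbers to obtain consistency. For normality one also checks the moments of the score, dominates the Hessian and applies a second uniform law. According to Bianconcini (2014, Section 3.2), HSV check the regularity conditions for $M$-estimators in the ordinal case, and she does so for binary variables and adaptive quadrature. We have not seen the supplement containing the proofs of HSV, so our comparison is with this method and not with their text.

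Closer to our argument is the classical treatment of a multinomial estimator as a function of the cell frequencies [Birch (1964)]. Cox (1984) gives an elementary version by applying the implicit function theorem to the likelihood equations. We take the use of frequencies from this work. Birch's theorem itself does not apply, because the numbers $e^{\ell_z(\theta)}$ need not sum to one or equal the true probabilities at any $\theta$. Welz (2026) allows misspecification for categorical data. His theorems also concern normalized models, and they take smoothness of the model and uniform convergence of the loss and of its Hessian as hypotheses.

The other ingredients are classical as well. Concavity in cumulative link models is due to Burridge (1981) and Pratt (1981); for the logit link we read it off a familiar factorization. The limit point argument is the one behind the maximum theorem of Berge (1963). Expanding the population score in place of the sample score goes back at least to P. J. Huber (1967), who also obtained the sandwich covariance [see also White (1982)].

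Our contribution is to combine these ideas into a direct proof for the LAMLE. The only calculation specific to the model is the Hessian of (1) in $f$, which is needed anyway to compute the estimator. No derivative in $\theta$ is worked out, and no uniform bound on the latent score or the determinant is derived. The sample Hessian never appears. We also avoid constructing a local root of the estimating equations and then identifying it with the global maximizer.

**4. Estimation and asymptotic properties.** Let $\mathbf Z_1,\mathbf Z_2,\dots$ be i.i.d. copies of $\mathbf Z$. Their law need not belong to the model, and some patterns may have probability zero. All that we need to know about the approximation is the following.

LEMMA 1 (Smoothness). *For every pattern $z$ and every $\theta\in\Omega$, the function $h_z(\theta,\cdot)$ has exactly one critical point, which is its global maximizer, and $\boldsymbol\Gamma_z$ is positive definite. The function $\ell_z$ is infinitely differentiable on $\Omega$.*

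For a nonempty compact set $\Theta\subset\Omega$, the LAMLE and the population criterion are given by

$$
\hat\theta_n\in\arg\max_{\theta\in\Theta}\sum_{i=1}^n\ell_{\mathbf Z_i}(\theta),\qquad Q(\theta)=E[\ell_{\mathbf Z}(\theta)].
$$

The maximum is attained by Lemma 1. Ties may be broken by any rule depending on the sample. Since there are finitely many samples of size $n$, the estimator is measurable.

PROPOSITION 1 (Consistency). *Let $\Theta\subset\Omega$ be compact. Almost surely, every limit point of $(\hat\theta_n)$ maximizes $Q$ over $\Theta$. In particular, if $Q$ has a unique maximizer $\theta_0$ in $\Theta$, then $\hat\theta_n\to\theta_0$ almost surely, and hence in probability.*

PROPOSITION 2 (Asymptotic normality). *Let $\Theta\subset\Omega$ be compact. Suppose that $Q$ has a unique maximizer $\theta_0$ in $\Theta$, that $\theta_0$ is interior to $\Theta$, and that $\mathbf J_0=E[\nabla^2\ell_{\mathbf Z}(\theta_0)]$ is nonsingular. Then, with $\mathbf I_0=E[\nabla\ell_{\mathbf Z}(\theta_0)\nabla\ell_{\mathbf Z}(\theta_0)']$,*

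$$
\sqrt n\,(\hat\theta_n-\theta_0)\xrightarrow{d}N(\mathbf 0,\mathbf J_0^{-1}\mathbf I_0\mathbf J_0^{-1}).
$$

These statements contain Propositions 2 and 3 of HSV. As there, $\theta_0$ is defined through the approximated criterion, and we do not claim that it equals a parameter generating the data.

Uniqueness is implicit in the notation $\theta_0=\arg\max$ of HSV, and it does not follow from compactness. Reversing the sign of one factor, together with its loadings and correlations, leaves (2) unchanged. If this operation preserves $\Theta$ and moves $\theta_0$, it turns one version of the LAMLE into another, and the two cannot both converge to $\theta_0$.

The same argument gives two extensions, neither of which is used in proving the propositions.

REMARK 1 (Degenerate parameters). Formula (2) requires distinct thresholds and an invertible $\mathbf R$. However, $\ell_z$ extends continuously to the closure $\overline\Omega$, with values in $[-\infty,\infty)$. With this extension, both propositions hold for compact $\Theta\subset\overline\Omega$, under their other hypotheses. Thus $\Theta$ may contain tied thresholds or correlations equal to $\pm1$.

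REMARK 2 (Serial dependence). Six-month forecasts issued every quarter cover overlapping periods, so independence may be in doubt. Suppose instead that $(\mathbf Z_i)$ is strictly stationary and $r$-dependent for a fixed $r$. Both propositions remain true, with $\mathbf I_0$ replaced by $\mathbf I_0+\sum_{k=1}^r(\mathbf C_k+\mathbf C_k')$, where $\mathbf C_k=E[\nabla\ell_{\mathbf Z_1}(\theta_0)\nabla\ell_{\mathbf Z_{1+k}}(\theta_0)']$.

## APPENDIX: TECHNICAL DEVELOPMENTS AND PROOFS

**A.1. Proof of Lemma 1.** For $a<b$, reduction to a common denominator gives

$$
\Psi(b+t)-\Psi(a+t)=(1-e^{a-b})\,\Psi(b+t)\,\{1-\Psi(a+t)\}. \tag{3}
$$

This also holds when $a=-\infty$ or $b=+\infty$. Both $\log\Psi$ and $\log(1-\Psi)$ have second derivative $-\psi$. Hence

$$
\boldsymbol\Gamma_z(\theta,f)=\mathbf R^{-1}+\sum_{l=1}^L\{\psi(a_l+\beta_l'f)+\psi(b_l+\beta_l'f)\}\,\beta_l\beta_l',
$$

which is positive definite. So $h_z(\theta,\cdot)$ is strictly concave. It attains its maximum, because $h_z(\theta,f)\le-\frac12f'\mathbf R^{-1}f\to-\infty$ as $\|f\|\to\infty$. The maximizer $\hat f_z(\theta)$ is therefore its only critical point.

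The map $\partial h_z/\partial f$ is smooth on $\Omega\times\mathbb R^m$, and its Jacobian in $f$ is the invertible matrix $-\boldsymbol\Gamma_z$. By the implicit function theorem, the equation $\partial h_z/\partial f=\mathbf 0$ has a smooth solution in a neighborhood of each $\theta$. By uniqueness, this solution is $\hat f_z$. Since both determinants in (2) are positive, $\ell_z$ is smooth. $\square$

**A.2. Proof of Proposition 1.** Let $\mathcal Z$ be the finite set of patterns with $w_z=P[\mathbf Z=z]>0$. Almost surely no other pattern is observed. Let $w$, $\hat w_n$ and $\ell(\theta)$ be the vectors, indexed by $\mathcal Z$, of the probabilities $w_z$, the sample frequencies and the values $\ell_z(\theta)$. Then $Q(\theta)=w'\ell(\theta)$, and the definition of the LAMLE reads

$$
\hat w_n'\,\ell(\hat\theta_n)\ \ge\ \hat w_n'\,\ell(\theta)\qquad\text{for all }\theta\in\Theta. \tag{4}
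$$

By the strong law of large numbers, $\hat w_n\to w$ almost surely. Fix a sample path on which this holds. If $\hat\theta_n\to\theta^*$ along a subsequence, then (4) and the continuity of $\ell$ give $Q(\theta^*)\ge Q(\theta)$ for all $\theta\in\Theta$. This is the first assertion. The second follows because a sequence in a compact set with a single limit point converges to it. $\square$

**A.3. Proof of Proposition 2.** Let $\mathbf S(\theta)$ be the matrix with columns $\nabla\ell_z(\theta)$, $z\in\mathcal Z$, so that $\nabla Q(\theta)=\mathbf S(\theta)w$. Put $\mathbf S_0=\mathbf S(\theta_0)$. Since $Q$ is a finite sum, $\nabla^2Q(\theta_0)=\mathbf J_0$.

Take an open ball $B\subset\Theta$ centered at $\theta_0$. By Proposition 1, almost surely $\hat\theta_n\in B$ for all large $n$. The first-order conditions at the two maxima are then $\mathbf S_0w=\mathbf 0$ and $\mathbf S(\hat\theta_n)\hat w_n=\mathbf 0$. Consequently

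$$
-\mathbf S(\hat\theta_n)(\hat w_n-w)=\nabla Q(\hat\theta_n)-\nabla Q(\theta_0)=\mathbf J_n(\hat\theta_n-\theta_0),
$$

where $\mathbf J_n=\int_0^1\nabla^2Q(\theta_0+t(\hat\theta_n-\theta_0))\,dt$. (Set $\mathbf J_n=\mathbf J_0$ when $\hat\theta_n\notin B$.) By continuity, $\mathbf J_n\to\mathbf J_0$ and $\mathbf S(\hat\theta_n)\to\mathbf S_0$ almost surely. So, with probability tending to one, $\mathbf J_n$ is invertible and

$$
\sqrt n\,(\hat\theta_n-\theta_0)=-\mathbf J_n^{-1}\mathbf S(\hat\theta_n)\,\sqrt n\,(\hat w_n-w). \tag{5}
$$

The central limit theorem gives $\sqrt n(\hat w_n-w)\xrightarrow{d}N(\mathbf 0,\mathbf V)$ with $\mathbf V=\operatorname{diag}(w)-ww'$. By Slutsky's lemma, (5) converges in law to $N(\mathbf 0,\mathbf J_0^{-1}\mathbf S_0\mathbf V\mathbf S_0'\mathbf J_0^{-1})$. Finally, $\mathbf S_0w=\mathbf 0$ implies $\mathbf S_0\mathbf V\mathbf S_0'=\mathbf S_0\operatorname{diag}(w)\mathbf S_0'=\mathbf I_0$. $\square$

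**A.4. Proofs of the remarks.** For Remark 1, put $c_z(\alpha)=\sum_l\log(1-e^{a_l-b_l})$. By (3),

$$
h_z-c_z=\sum_{l=1}^L\big[\log\Psi(b_l+\beta_l'f)+\log\{1-\Psi(a_l+\beta_l'f)\}\big]-\tfrac12f'\mathbf R^{-1}f.
$$

The right-hand side is defined whatever the order of the finite thresholds. Let $k_z(\alpha,\beta,\mathbf R)$ be given by (2) with this function in place of $h_z$. The argument of A.1 shows that $k_z$ is smooth for arbitrary thresholds and loadings and positive definite $\mathbf R$. The substitution $f=\mathbf R^{1/2}x$ replaces each $\beta_l$ by $\mathbf R^{1/2}\beta_l$, the quadratic term by $-\frac12x'x$, and $\det\boldsymbol\Gamma_z$ by $\det\boldsymbol\Gamma_z\det\mathbf R$. Therefore, on $\Omega$,

$$
\ell_z(\theta)=c_z(\alpha)+k_z(\alpha,\mathbf R^{1/2}\beta,\mathrm{Id}).
$$

The square root is continuous on positive semidefinite matrices, so this formula defines a continuous map from $\overline\Omega$ to $[-\infty,\infty)$. The maximum over $\Theta$ is still attained. The passage to the limit in (4) is still valid, because every entry of $\hat w_n$ tends to a positive number. Since $\Omega$ is open and convex, it is the interior of $\overline\Omega$. The ball $B$ thus lies in $\Omega$, and A.3 applies unchanged.

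For Remark 2, splitting the observations into $r+1$ i.i.d. subsequences shows that $\hat w_n\to w$ almost surely. Hence A.2 and (5) remain valid. The theorem of Hoeffding and Robbins (1948) states that, for a bounded, strictly stationary and $r$-dependent sequence of random vectors $e_i$, the sum $n^{-1/2}\sum_{i\le n}(e_i-Ee_i)$ converges in law to a centered normal vector with covariance

$$
\mathbf V=\operatorname{Var}(e_1)+\sum_{k=1}^r\{\operatorname{Cov}(e_1,e_{1+k})+\operatorname{Cov}(e_{1+k},e_1)\}.
$$

Apply it to the indicator vectors $e_i$ of the observed patterns. Since $\mathbf S_0e_i=\nabla\ell_{\mathbf Z_i}(\theta_0)$ has mean zero, $\mathbf S_0\mathbf V\mathbf S_0'=\mathbf I_0+\sum_{k=1}^r(\mathbf C_k+\mathbf C_k')$. Slutsky's lemma applied to (5) completes the proof. $\square$
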